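# A Short Proof of Asymptotic Normality for the High-Dimensional Spatial Sign Test

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the spatial sign test of Wang, Peng and Li (2015) for the center of a high-dimensional elliptical distribution. Their proof of its normal null limit combines a martingale central limit theorem with fourth-moment estimates obtained from concentration of measure. We give a proof that uses only a second-moment comparison with Gaussian vectors and Lyapunov's theorem. For elliptical data with no atom at the center, it requires only the condition $\mathrm{Tr}(\Omega^4)=o\{\mathrm{Tr}^2(\Omega^2)\}$ on the scatter matrix $\Omega$. Their second condition is not needed, and the sample size may be any integer $n\ge2$. The same comparison proves their theorem on local alternatives under two of its six conditions, namely the trace condition and their bound on the size of the shift.

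**Keywords:** Central limit theorem; Elliptical distribution; Gaussian coupling; High-dimensional data; Spatial sign

## 1 Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a vector $\mu+\varepsilon$ in $\mathbb R^p$, and wish to test

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0. \tag{1}$$

When $p$ exceeds $n$, Hotelling's statistic is unavailable. Bai and Saranadasa (1996) and Chen and Qin (2010) replaced it by statistics that invert no matrix. To gain power under heavy tails, Wang, Peng and Li (2015), hereafter WPL, applied the Chen–Qin statistic to the spatial signs $Z_i=X_i/\|X_i\|$. Their main result, Theorem 2.2 of that paper, states that the statistic is asymptotically normal under $H_0$ for elliptical data, given two conditions on the covariance matrix.

The difficulty is that the hypotheses concern the covariance of the $X_i$, whereas the statistic is built from the $Z_i$, whose moments are expectations of ratios. WPL estimate three such moments in their Lemma 2.1, using a concentration inequality of El Karoui (2009). They then verify the conditions of a martingale central limit theorem. The recent account of Feng (2026, Section 2.6.2) retains their conditions.

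Several related results are known. Paindaveine and Verdebout (2016) treated the spherical case with no restriction on how $n$ and $p$ diverge. Chakraborty and Chaudhuri (2017) showed that, under mixing conditions on the coordinates, the sign statistic behaves like the Chen–Qin statistic as $p\to\infty$ with $n$ fixed. Theirs is the closest precedent for the idea used here.

Zhao and Feng (2026) gave a different route to the null law. They use Lindeberg's method to replace the $Z_i$ by Gaussian vectors with the same covariance matrix $B$, and their result also covers non-normal limits. Its normal case assumes

$$E(Z_1^TZ_2)^4=o\{n^{2/3}\,\mathrm{Tr}^2(B^2)\}\quad\text{and}\quad \mathrm{Tr}(B^4)=o\{\mathrm{Tr}^2(B^2)\}.$$

To recover the WPL theorem from it, one must still derive these two properties from the assumptions on the covariance matrix. That is the work done by WPL's Lemma 2.1.

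Our proof avoids that step. Under $H_0$, each $Z_i$ is the direction of a Gaussian vector $Y_i$ with $E\|Y_i\|^2=1$, and we compare $Z_i$ with this same $Y_i$. Their distance is $|\,\|Y_i\|-1|$, an expression with no denominator, and its mean square is at most the variance of $\|Y_i\|^2$. This bound suffices to replace every $Z_i$ by $Y_i$. The resulting statistic is a weighted sum of independent and identically distributed (iid) variables. No martingale, concentration inequality, fourth moment of a sign or eigenvalue of $B$ enters the argument.

The individual ingredients are classical. The Gaussian representation of elliptical directions is standard (e.g., Dürre, Tyler and Vogel, 2016), and the variance formula for degenerate $U$-statistics goes back to Hoeffding (1948). Closeness of $B$ to the trace-normalized scatter matrix is known for bounded spectra (e.g., Elmerraji, Spall and Díaz, 2026). Our contribution is the observation that one crude mean-square bound proves the whole theorem. We have not found this argument in the literature.

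Section 2.1 fixes the model, and Section 2.2 treats the null distribution. Sections 2.3 and 2.4 apply the same comparison to local alternatives and to independent component models. Section 3 concludes. All proofs are in the Appendix. The main theorem needs only the proofs of Lemma 2.1 and Theorem 2.2.

## 2 Limit theory for the spatial sign test

We work with the elliptical model

$$X_i=\mu+\varepsilon_i,\qquad \varepsilon_i=\Gamma R_iU_i. \tag{2}$$

Here $\Gamma$ is a nonzero $p\times p$ matrix, the pairs $(R_i,U_i)$ are iid, $U_i$ is uniform on the unit sphere, and $R_i>0$ is independent of $U_i$. Put $\Omega=\Gamma\Gamma^T$ and

$$V=\Omega/\mathrm{Tr}(\Omega),\qquad \tau=\{\mathrm{Tr}(V^2)\}^{1/2}.$$

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $V$. They sum to one, so

$$\tau^2\le\lambda_1\le\tau\le1. \tag{3}$$

If $\Sigma=\mathrm{Cov}(X_i)$ exists, then $V=\Sigma/\mathrm{Tr}(\Sigma)$. The conditions that WPL place on $\Sigma$ can therefore be written in terms of $V$, and we keep their labels.

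Limits are taken along an arbitrary sequence of models with $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, and $\|W\|_r=(E|W|^r)^{1/r}$ for a real random variable $W$.

### 2.1 The statistic

Let $S(x)=x/\|x\|$ for $x\neq0$, let $S(0)=0$, and put $Z_i=S(X_i)$. For vectors $a=(a_1,\dots,a_n)$, define

$$Q(a)=\sum_{i<j}a_i^Ta_j .$$

The WPL statistic is $T_n=Q(Z)$. With $B=E\{S(\varepsilon_1)S(\varepsilon_1)^T\}$, set

$$N=\frac{n(n-1)}2,\qquad \sigma_n^2=N\,\mathrm{Tr}(B^2),\qquad s_n^2=N\tau^2 .$$

### 2.2 The null distribution

Our only condition is

$$\mathrm{Tr}(V^4)=o(\tau^4). \tag{C1}$$

It implies $\tau\to0$, because (3) gives $\tau^4\le\lambda_1^4/\tau^4\le \mathrm{Tr}(V^4)/\tau^4$.

The following lemma measures how $Q$ responds to a perturbation of its arguments. The perturbation $H_i$ may depend on $Y_i$ in any way.

**Lemma 2.1.** *Let $(Y_i,H_i)$, $1\le i\le n$, be iid pairs of square-integrable random vectors with mean zero. Suppose that $\mathrm{Cov}(Y_1)=V$, and put $h=E\|H_1\|^2$. Then*

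$$\|Q(Y+H)-Q(Y)\|_2\le s_n\left(2\sqrt{h/\tau}+h/\tau\right).$$

Thus a perturbation is negligible whenever $h=o(\tau)$. Projecting a $N(0,V)$ vector onto the unit sphere turns out to be a perturbation with $h\le2\tau^2$. This gives the main theorem.

**Theorem 2.2.** *Assume model (2) and condition (C1). Under $H_0$, we have $\sigma_n/s_n\to1$ and*

$$\frac{T_n}{\sqrt{\frac{n(n-1)}2\mathrm{Tr}(B^2)}}\to N(0,1)\quad\text{in distribution.}$$

**Remark 1.** WPL obtain this limit for $n,p\to\infty$ under (C1) together with

$$\frac{\mathrm{Tr}^4(\Sigma)}{\mathrm{Tr}^2(\Sigma^2)}\exp\left\{-\frac{\mathrm{Tr}^2(\Sigma)}{128\,p\,\lambda_{\max}^2(\Sigma)}\right\}=o(1). \tag{C2}$$

Condition (C2) is a real restriction. If $\Sigma$ has $\lfloor\sqrt p\rfloor$ eigenvalues equal to $1$ and the rest equal to $1/p$, then (C1) holds while the left side of (C2) grows like $p$.

**Remark 2.** The assumption $R_i>0$ is implicit in WPL, who define $B$ by dividing by $\|\varepsilon_i\|^2$. Theorem 2.2 also extends to $P(R_i>0)=q<1$, provided $nq\to\infty$. Given the number $m$ of nonzero observations, $T_n$ is the statistic of a sample of size $m$ with positive radii. The matrix $B$ is multiplied by $q$, and $m(m-1)/\{q^2n(n-1)\}\to1$ in probability.

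### 2.3 Local alternatives

Suppose that $E\|\varepsilon_1\|^{-2}<\infty$, and let

$$d=\|\mu\|^2E\|\varepsilon_1\|^{-2},\qquad A=E\left[\|\varepsilon_1\|^{-1}\{I_p-S(\varepsilon_1)S(\varepsilon_1)^T\}\right].$$

In our notation, WPL's condition on the size of the shift reads

$$nd\lambda_1=o(\tau^2)\quad\text{and}\quad nd^2=o(\tau^2). \tag{C5}$$

**Theorem 2.3.** *Assume model (2), $E\|\varepsilon_1\|^{-2}<\infty$, and conditions (C1) and (C5). There are constants $\delta_n$ with $|\delta_n|\le\tau\to0$ such that*

$$\frac{T_n-\frac{n(n-1)}2\,\mu^TA^2\mu\,(1+\delta_n)}{\sqrt{\frac{n(n-1)}2\mathrm{Tr}(B^2)}}\to N(0,1)\quad\text{in distribution.}$$

**Remark 3.** This is the conclusion of WPL's Theorem 2.3, without their conditions (C2), (C3), (C4) and (C6). They use the last three in bounding eigenvalues of $A$ and $B$ and in controlling a Taylor remainder. We split the remainder into a part absorbed by $1+\delta_n$ and a part that is $o(\sigma_n)$, so no such eigenvalue bounds are needed.

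### 2.4 Beyond elliptical distributions

Lemma 2.1 does not use Gaussianity, so it also applies to the symmetric independent component model

$$X_i=\mu+\Gamma\xi_i. \tag{4}$$

Here the $\xi_i$ are iid vectors whose components are independent and symmetric about zero, with variance one. We define $V$ and $B$ as before, with $\varepsilon_i=\Gamma\xi_i$.

**Theorem 2.4.** *Assume model (4) with $\Gamma\ne0$, and suppose that the fourth moments of the components are bounded by a fixed constant $c$. If (C1) holds and $n\to\infty$, then $T_n/\sigma_n\to N(0,1)$ in distribution under $H_0$.*

This contains WPL's Theorem 2.4, which also assumes (C2) and sub-exponential tails.

## 3 Conclusion and discussion

For elliptical data satisfying (C1), the null sign statistic differs from the Chen–Qin statistic of the underlying Gaussian vectors by a term that is negligible in mean square. Condition (C1) is then exactly what Lyapunov's theorem asks for. A shift satisfying (C5) is handled as a second perturbation within the same lemma.

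As in the corresponding theorems of WPL, we standardize by the true value of $\mathrm{Tr}(B^2)$. Any ratio-consistent estimator may be substituted in the null limits, but we do not study estimation here. Nor do we treat scatter matrices that violate (C1), for which we refer to Zhao and Feng (2026).

## Appendix: Proofs

Beyond elementary facts such as Minkowski's inequality and Slutsky's lemma, we use only Lyapunov's theorem, in the following form. Consider a triangular array whose rows consist of independent mean-zero variables with variances summing to one. If the row sums of the fourth moments tend to zero, then the row sums of the variables converge in distribution to $N(0,1)$.

### Appendix 1: Two lemmas

**Proof of Lemma 2.1.** Let $(a_i,b_i)$ be iid square-integrable pairs with mean zero. The variables $a_i^Tb_j$, $i<j$, are orthogonal. Indeed, in the product of two different ones some index occurs exactly once, and integrating over that index gives zero. Hence

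$$E\Big(\sum_{i<j}a_i^Tb_j\Big)^2=N\,E(a_1^Tb_2)^2=N\,\mathrm{Tr}\{\mathrm{Cov}(a_1)\mathrm{Cov}(b_1)\}. \tag{A.1}$$

Now

$$Q(Y+H)-Q(Y)=\sum_{i<j}Y_i^TH_j+\sum_{i<j}H_i^TY_j+\sum_{i<j}H_i^TH_j .$$

By independence, $E(Y_1^TH_2)^2=E(H_2^TVH_2)\le\tau h$ and $E(H_1^TH_2)^2\le h^2$. By (A.1), the three sums therefore have $L_2$ norms at most $\sqrt{N\tau h}$, $\sqrt{N\tau h}$ and $\sqrt N h$. Adding these gives the claim. □

The next lemma is needed only for Theorem 2.3. It is a variant of WPL's Lemma A.3 with a quadratic remainder.

**Lemma A.1.** *For $x\ne0$ and any $\mu\in\mathbb R^p$,*

$$\|S(x+\mu)-S(x)\|\le\frac{2\|\mu\|}{\|x\|},\qquad \Big\|S(x+\mu)-S(x)-\frac{\{I_p-S(x)S(x)^T\}\mu}{\|x\|}\Big\|\le\frac{3\|\mu\|^2}{\|x\|^2}.$$

**Proof.** By scaling, assume $\|x\|=1$. Let $r=\|x+\mu\|$ and $v=S(x+\mu)$, so that $x+\mu=rv$ and $|r-1|\le\|\mu\|$. The first bound follows from $v-x=\mu-(r-1)v$. The same identity gives

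$$v-x-\mu+(x^T\mu)x=-(r-1)(v-x)-(r-1-x^T\mu)x .$$

The first term on the right has norm at most $2\|\mu\|^2$. For the second, $r^2=1+2x^T\mu+\|\mu\|^2$ implies $2(r-1-x^T\mu)=\|\mu\|^2-(r-1)^2\in[0,\|\mu\|^2]$. □

### Appendix 2: Proofs of the theorems

**Proof of Theorem 2.2.**

*Step 1: Replacing the signs by Gaussian vectors.* Take iid positive variables $\chi_i$, independent of the data, with $\chi_i^2$ chi-square on $p$ degrees of freedom. Put $Y_i=\chi_i\Gamma U_i/\sqrt{\mathrm{Tr}(\Omega)}$. The $Y_i$ are iid $N(0,V)$, and $S(\varepsilon_i)=S(Y_i)$. Since $|t-1|\le|t^2-1|$ for $t\ge0$,

$$E\|S(Y_1)-Y_1\|^2=E(\|Y_1\|-1)^2\le E(\|Y_1\|^2-1)^2=2\tau^2. \tag{A.2}$$

Under $H_0$ we have $Z_i=Y_i+H_i$, where $H_i=S(Y_i)-Y_i$ has mean zero by symmetry. By (A.2), $h/\tau\le2\tau\to0$, so Lemma 2.1 gives

$$\|T_n-Q(Y)\|_2=o(s_n).$$

By (A.1), $\|T_n\|_2=\sigma_n$ and $\|Q(Y)\|_2=s_n$. The triangle inequality then gives $\sigma_n/s_n\to1$.

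*Step 2: The Gaussian statistic.* In an orthonormal eigenbasis of $V$, the coordinates of $Y_i$ are $\sqrt{\lambda_k}\,g_{ik}$, with iid standard normal $g_{ik}$. Thus

$$Q(Y)=\sum_k\lambda_kW_k,\qquad W_k=\sum_{i<j}g_{ik}g_{jk}.$$

The $W_k$ are iid with mean zero and variance $N$. With $g_k=n^{-1/2}\sum_ig_{ik}\sim N(0,1)$, we have

$$2W_k=n(g_k^2-1)-\sum_i(g_{ik}^2-1).$$

Minkowski's inequality yields $\|W_k\|_4\le n\|g_k^2-1\|_4$. As $n^2\le4N$, it follows that $EW_k^4\le CN^2$ for an absolute constant $C$. Hence

$$s_n^{-4}\sum_kE(\lambda_kW_k)^4\le C\,\mathrm{Tr}(V^4)/\tau^4\to0$$

by (C1), and Lyapunov's theorem gives $Q(Y)/s_n\to N(0,1)$. Step 1 and Slutsky's lemma complete the proof. □

**Proof of Theorem 2.3.** Keep the $Y_i$ constructed above. Since $B$ does not depend on $\mu$, we still have $\sigma_n/s_n\to1$.

Let $\theta=EZ_1$ and $D_i=Z_i-S(\varepsilon_i)$, so that $ED_i=\theta$. Lemma A.1 gives

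$$\|\theta\|^2\le E\|D_1\|^2\le4d,\qquad\|\theta-A\mu\|\le3d. \tag{A.3}$$

Write $Z_i=\theta+Y_i+H_i$, where now $H_i=(D_i-\theta)+\{S(Y_i)-Y_i\}$. Then

$$T_n=N\|\theta\|^2+L+Q(Y+H),\qquad L=(n-1)\sum_i\theta^T(Y_i+H_i).$$

*The quadratic term.* The $H_i$ have mean zero. By (A.2), (A.3) and (C5), $h\le8d+4\tau^2=o(\tau)$. Lemma 2.1 and Step 2 above give $Q(Y+H)/s_n\to N(0,1)$.

*The linear term.* We have $EL^2\le2n(n-1)^2\|\theta\|^2(\lambda_1+h)$. By (3), (A.3) and (C5),

$$EL^2/s_n^2\le16\,nd\,(5\lambda_1+8d)/\tau^2\to0 .$$

*The constant term.* Put $a=\|A\mu\|$, so that $a^2=\mu^TA^2\mu$. By (A.3) and the inequality $6ad\le\tau a^2+9d^2/\tau$,

$$\big|\,\|\theta\|^2-a^2\big|\le6ad+9d^2\le\tau a^2+18d^2/\tau .$$

Hence some $\delta_n\in[-\tau,\tau]$ satisfies $|\,\|\theta\|^2-(1+\delta_n)a^2|\le18d^2/\tau$. After multiplication by $N/s_n$, this error is at most $18nd^2/\tau^2$, which tends to zero by (C5). Slutsky's lemma combines the three terms. □

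**Proof of Theorem 2.4.** We may assume $\mathrm{Tr}(\Omega)=1$ and $c\ge3$. Put $Y_i=\Gamma\xi_i$ and $M=\Gamma^T\Gamma$, so that $\mathrm{Tr}(M)=1$ and $\mathrm{Tr}(M^2)=\tau^2$. The vectors $H_i=S(Y_i)-Y_i$ have mean zero by symmetry. As in (A.2),

$$h\le\mathrm{Var}(\xi_1^TM\xi_1)=\sum_kM_{kk}^2(E\xi_{1k}^4-1)+2\sum_{k\ne l}M_{kl}^2\le c\tau^2 .$$

Step 1 of the proof of Theorem 2.2 therefore applies, and it remains to show that $Q(Y)/s_n\to N(0,1)$.

We use Lindeberg's replacement method, which Zhao and Feng (2026) apply to the signs themselves. Replace $\xi_1,\dots,\xi_n$ one at a time by independent standard normal vectors. At step $i$, the standardized statistic has the form $F+\Delta$ with

$$\Delta=\sqrt{n-1}\;\eta^TM\zeta/s_n .$$

Here $\eta$ is $\xi_i$ or its replacement, $\zeta$ is the sum of the other $n-1$ vectors divided by $\sqrt{n-1}$, and $F$ depends only on those other vectors. Given them, the first two moments of $\Delta$ are the same for both choices of $\eta$.

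Suppose that a vector $w$ has independent components with mean zero, variance one and fourth moments at most $c$. Then for every fixed $u$,

$$E(u^Tw)^4=3\|u\|^4+\sum_ku_k^4(Ew_k^4-3)\le c\|u\|^4 .$$

This shows first that the components of $\zeta$ have fourth moments at most $c$. Applying it to $\eta$ and then to $\zeta$, with Minkowski's inequality in between, gives

$$E(\eta^TM\zeta)^4\le c\,E\|M\zeta\|^4\le c\Big(\sum_k\|(M\zeta)_k\|_4^2\Big)^2\le c^2\tau^4 .$$

Thus $E\Delta^4\le4c^2/n^2$, and so $E|\Delta|^3=O(n^{-3/2})$. Let $f$ be bounded with three bounded derivatives. By Taylor expansion around $F$, each replacement changes $Ef(F+\Delta)$ by $O(n^{-3/2})$, and the total change is $O(n^{-1/2})$. The fully Gaussian statistic converges to $N(0,1)$ by Step 2 of the proof of Theorem 2.2. Hence so does $Q(Y)/s_n$. □
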